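\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Recovering Preferences and Healthcare from Life Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what mortality reveals about preferences and healthcare in the model of Guasoni and Huang, where the elasticity of intertemporal substitution exceeds one and optimal healthcare slows aging without stopping it. The model's life tables are exactly those whose log-mortality has negative second derivative and bounded slope, and whose old-age limit is a Gompertz--Makeham law with a negative Makeham constant. Each such table is optimal for all admissible preferences, under an efficacy function that is unique on the range of optimal spending. By contrast, populations that differ only in known interest rates reveal their elasticity of substitution and their loss of wealth at death, without any data on spending. Two tables suffice if they are observed from some age onward. Three suffice on arbitrarily short age intervals that cover a common range of rates of aging, while two may not. The results rest on a planar system from which the efficacy function is absent.
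\end{abstract}

\section{Introduction}

Deaths have been counted for much longer, and more accurately, than consumption or medical expenses. If longevity is partly the result of choice, a life table is a record of economic decisions as well as of biology. It should then carry information on the preferences of those who made the decisions, and on the healthcare available to them.

The obstacle is that these two causes can have the same effect. A cohort may age slowly because medicine is effective, or because its members are willing to pay much for modest gains. This paper asks whether mortality alone can tell the two apart, and how many life tables are needed to do so.

The setting is the model of \citet{GH}. Mortality grows naturally at the exponential rate of \citet{Gompertz}, and healthcare spending lowers this rate through a concave \emph{efficacy} function. That paper derives optimal mortality from preferences and efficacy, and fits a two-parameter efficacy function to an observed cohort. \citet{AH} extend the solution to Epstein--Zin preferences and compare calibrated efficacies across countries. Here the direction is reversed: mortality is given, preferences are unknown, and efficacy has no parametric form.

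On the mathematical side, the starting point is that consumption and its elasticity with respect to mortality solve a planar system whose coefficients are read from the life table, up to one constant. The efficacy function does not appear in this system, and is reconstructed from its solution by a Legendre transform. Different populations are then compared at equal \emph{rates of aging}, instead of equal ages, because at equal rates of aging they use the same point of the unknown efficacy function. The main technical steps are a three-term expansion in the old-age limit (Lemma~\ref{lem:exp}) and a convexity property of mortality in the interest rate (Proposition~\ref{prop:convex}), which excludes all degenerate cases.

On the economic side, the question belongs to the inverse optimal problem of \citet{Kurz} and \citet{Chang}. \citet{BM} and \citet{MS} study which policies of capital accumulation are optimal in some model. \citet{HH}, \citet{DR}, and \citet{CHO} recover utility from consumption and investment, and the last paper shows that deterministic consumption leaves utility undetermined. In the present problem, neither consumption nor healthcare is observed. The idea that a second population can resolve the ambiguity of the first has precedents in the identification of frailty models by \citet{ER} and in the two-spectra theorem of \citet{Borg}, although the equations and proofs are different. Models of optimal aging, such as \citet{DS} and the two papers above, proceed by parametric calibration. To our knowledge, the life tables of the Guasoni--Huang model have not been characterized before, nor has their information content been determined.

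The analysis yields three conclusions. First, a single life table can reject the model, but it cannot reject any admissible preferences (Theorem~\ref{thm:one}). Second, the old-age tails of two populations that differ only in known interest rates determine both the elasticity of intertemporal substitution (EIS) and the loss of wealth at death. If one of the tables is known at all mortality levels, then time preference, natural aging, and efficacy on the range of optimal spending are also determined (Theorem~\ref{thm:two}). Third, with three such populations no limit is needed: the EIS and the loss at death follow from explicit formulas on any interval of rates of aging observed in all three (Theorem~\ref{thm:three}). For such local data, three cannot be replaced by two (Theorem~\ref{thm:sharp}).

These results concern exact mortality curves of homogeneous populations. Statistical estimation from noisy data is not addressed.

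Section~2 recalls the model and defines its life tables. Section~3 states the results for one, two, and three tables. Section~4 discusses risky assets and recursive preferences, Section~5 draws the consequences for calibration, and Section~6 concludes. The proofs are in the appendices.

\section{The Model}

\subsection{Preferences and Healthcare}

A household earns the interest rate $r$, and spends the fractions $c_t\ge0$ and $h_t\ge0$ of its wealth per unit of time on consumption and healthcare. Wealth before death losses $X$ and mortality $M$ follow
\[
dX_t=(r-c_t-h_t)X_t\,dt,\qquad dM_t=(\beta-g(h_t))M_t\,dt,\qquad (X_0,M_0)=(x,m).
\]
Deaths are counted by a process $N$ with intensity $M$, and each of them multiplies wealth by $\zeta$. The value function is
\[
V(x,m)=\sup_{c,h}\E\left[\int_0^\infty e^{-\delta t}\frac{(c_t\zeta^{N_t}X_t)^{1-\gamma}}{1-\gamma}\,dt\right],
\]
where policies are locally integrable and may depend on past deaths.

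Call $(\gamma,\zeta,\delta)$ the \emph{preferences} and $(\beta,g)$ the \emph{technology}. Together they form a \emph{model}. Set
\begin{equation}\label{eq:const}
k:=\frac{1-\gamma}{\gamma},\qquad a:=\frac{1-\zeta^{1-\gamma}}{\gamma},\qquad \bar c:=\frac\delta\gamma-kr.
\end{equation}
The pair $(k,a)$ determines the EIS $1/\gamma=1+k$ and the retained fraction $\zeta=(1-a\gamma)^{1/(1-\gamma)}$. The following conditions hold throughout.

\begin{assumption}\label{ass:pref}
$\gamma,\zeta\in(0,1)$ and $\delta>0$. Moreover, $\bar c>0$ for each interest rate considered.
\end{assumption}

\begin{assumption}\label{ass:tech}
The function $g:\R_+\to\R_+$ is continuous, with $g(0)=0$. It is twice differentiable on $(0,\infty)$, with $g'>0>g''$, $g'(0+)=\infty$, and $g'(\infty)=0$. With $I:=(g')^{-1}$ and $\bar h:=I(k)$, it satisfies $g(\bar h)<\beta$.
\end{assumption}

\subsection{Optimal Policies}

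The technology enters the optimization through its \emph{Hamiltonian}
\[
H(p):=\min_{h\ge0}\{kh+p(\beta-g(h))\},\qquad p>0.
\]
The next statement collects the results used from \citet[Theorems 3.1 and 3.2, Corollary A.1]{GH}. Equation \eqref{eq:hjb} is their reduced Hamilton--Jacobi--Bellman equation, divided by $u$.

\begin{theorem}[Guasoni and Huang]\label{thm:GH}
The equation
\begin{equation}\label{eq:hjb}
u(m)=\bar c+am+H(\eta(m)),\qquad \eta(m):=\frac{mu'(m)}{u(m)},\qquad m>0,
\end{equation}
has exactly one positive, strictly increasing, concave $C^1$ solution. This solution is strictly concave, and $0\le u(m)-\bar c-am\le\beta$. The value function is $V(x,m)=\frac{x^{1-\gamma}}{1-\gamma}u(m)^{-\gamma}$, and the feedback policies $\hat c(m)=u(m)$ and $\hat h(m)=I(k/\eta(m))$ are optimal.
\end{theorem}

\subsection{Problem Formulation}

Under these policies, the \emph{rate of aging} is $b(m):=\beta-g(\hat h(m))$. The \emph{life table} of the model is the solution $\mu:\R\to(0,\infty)$ of
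\[
\dot\mu=b(\mu)\mu,
\]
which is unique up to a shift in age. A cohort with initial mortality $m$ follows $\mu$ from the age at which $\mu=m$. Functions of mortality are also regarded as functions of age through $m=\mu(t)$, and dots denote derivatives in age.

A table is \emph{complete} if it is known on $\R$, that is, at all mortality levels. A \emph{tail} is its restriction to some half-line $[t_0,\infty)$. The problem is to describe all life tables, and to find which quantities they determine. A quantity is \emph{determined} by some observations if it takes the same value in all models that generate them.

\section{Main Results}

The results are ordered by the number of populations observed. Each additional population reduces the range of ages that is needed.

\subsection{One Life Table}

\begin{theorem}\label{thm:one}
Fix any preferences and interest rate satisfying Assumption~\ref{ass:pref}. A function $\mu:\R\to(0,\infty)$ is the life table of some technology satisfying Assumption~\ref{ass:tech} if and only if:
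\begin{itemize}
\item[(i)] $\mu$ is twice differentiable and $(\log\mu)''<0$ everywhere;
\item[(ii)] $b:=(\log\mu)'$ is bounded;
\item[(iii)] $\mu(t)=Ke^{\alpha t}-L+o(1)$ as $t\to\infty$, for some $K,\alpha,L>0$.
\end{itemize}
In this case, $\beta$, $\bar h$, and the restriction of $g$ to $[0,\bar h]$ are unique. They are given by
\begin{equation}\label{eq:recover}
\beta=b(-\infty),\qquad k\hat h=u-\bar c-a\mu-b\eta,\qquad g(\hat h)=\beta-b,
\end{equation}
where $\hat h$ increases with age from $0$ to $\bar h$, and $(u,\eta)$ is the only solution on $\R$ of
\begin{equation}\label{eq:sys}
\dot u=b\eta u,\qquad \dot\eta=\eta u-a\mu
\end{equation}
such that $u>0$, $0<\eta<1$, and $u(-\infty)=\bar c$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf1}. \end{proof}

Conditions (i)--(iii) do not involve $\gamma$, $\zeta$, $\delta$, or $r$. Thus, any change in preferences can be offset exactly, at all ages, by a change in efficacy. Uniqueness cannot extend beyond $\bar h$, as higher spending is never chosen.

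Condition (iii) refines the asymptotic Gompertz law of \citet{GH}. The correction to exponential growth is a constant, as in the law of \citet{Makeham}, but it has the opposite sign. On a bounded range of ages, only the signs of the first two derivatives matter:

\begin{corollary}\label{cor:window}
Let $\mu>0$ be of class $C^2$ on $[t_0,t_1]$, with $(\log\mu)'>0>(\log\mu)''$. For any preferences and interest rate satisfying Assumption~\ref{ass:pref}, and any $\beta>(\log\mu)'(t_0)$, there is a technology $(\beta,g)$ whose life table equals $\mu$ on $[t_0,t_1]$.
\end{corollary}

Although the recovered technology depends on preferences, some comparisons do not.

\begin{proposition}\label{prop:rank}
Let the technologies $(\beta,g)$ and $(\tilde\beta,\tilde g)$ generate the rates of aging $b$ and $\tilde b$, under the same preferences and interest rate. Then
\[
\sup_{m>0}\left|\log\frac{\tilde u(m)}{u(m)}\right|\le\sup_{m>0}\left|\log\frac{\tilde b(m)}{b(m)}\right|.
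\]
If $\tilde b(m)\le b(m)$ for all $m>0$, then $\tilde\beta-\tilde g(h)\le\beta-g(h)$ for all $h\in[0,\tilde I(k)]$.
\end{proposition}
\begin{proof}[Proofs] See Section~\ref{sec:pf1}. \end{proof}

The first part says that consumption, hence welfare, depends stably on the rate of aging. The second says that slower aging at all mortality levels reveals a better technology, whatever the common preferences are.

\subsection{Two Life Tables}

Consider now populations that share the same model, but face different interest rates $r_i$, known to the observer. In each of them, the rate of aging decreases from $\beta$ to $\alpha=\beta-g(\bar h)$ (Lemma~\ref{lem:fwd}). For $s\in(\alpha,\beta)$, define
\[
m_i(s):=\text{the mortality at which population $i$ ages at rate $s$}.
\]
Denote by $L_i$ the constant in Theorem~\ref{thm:one}(iii) for population $i$.

\begin{theorem}\label{thm:two}
Let two populations share the same model and face the rates $r_1>r_2$.
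\begin{itemize}
\item[(i)] There are constants $R>1$, $A_0>0$, and $A_1$ such that, as $s\downarrow\alpha$,
\begin{equation}\label{eq:match}
m_2=Rm_1+(R-1)\left(A_0+\frac{A_1}{m_1}\right)+o\left(\frac1{m_1}\right).
\end{equation}
They satisfy
\begin{equation}\label{eq:twoformula}
a=\frac{2\alpha}{A_0},\qquad k=\frac{R-1}{r_1-r_2}\left(\frac34aL_1-\alpha\frac{R+1}{R}-\frac{a^2A_1}{2\alpha}\right).
\end{equation}
\item[(ii)] Any tails of the two tables determine $\gamma$ and $\zeta$. They also determine consumption $\hat c$ and marginal efficacy $g'(\hat h)$ at each observed age.
\item[(iii)] One complete table and a tail of the other determine $\gamma,\zeta,\delta,\beta$, and $g$ on $[0,\bar h]$.
\item[(iv)] Tails determine neither $\beta$ nor $\delta$. For each $\tilde\beta>\beta$, the same tails arise in a model with natural rate $\tilde\beta$ and a lower time preference.
\end{itemize}
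\end{theorem}
\begin{proof} See Section~\ref{sec:pf2}. \end{proof}

Both populations have the same Gompertz rate $\alpha$ in the limit, so the information on preferences lies in the lower-order terms. In part (iii), the only economic inputs are two interest rates. Yet the output includes the level of healthcare spending at every age.

\subsection{Three Life Tables}

Theorem~\ref{thm:two} relies on arbitrarily old ages. A third population removes this requirement, thanks to the following property.

\begin{proposition}\label{prop:convex}
Fix a model and $s\in(\alpha,\beta)$. The mortality at which the rate of aging equals $s$ is a strictly decreasing, strictly convex function of the interest rate, on the range where $\bar c>0$.
\end{proposition}

In particular, a higher interest rate slows aging at every mortality level. Define the \emph{deceleration} $d_i(s)$ as the value of $-(\log\mu_i)''$ at the age at which $(\log\mu_i)'=s$.

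\begin{theorem}\label{thm:three}
Let three populations share the same model and face distinct rates $r_1,r_2,r_3$. Suppose that each table is observed at the ages at which its rate of aging lies in $J$, a nonempty open subinterval of $(\alpha,\beta)$. For each $s\in J$, the equations
\begin{equation}\label{eq:linear}
d_i(s)=Q(s)\big(P(s)-r_i-Y(s)m_i(s)\big),\qquad i=1,2,3,
\end{equation}
have a unique solution $(P,Q,Y)$. The functions $P$ and $Y$ are differentiable. With $E:=-QP'/s$, at every $s\in J$,
\begin{equation}\label{eq:threeformula}
a=EQY',\qquad k=\frac{a(1-E)}{EY},\qquad g'(\hat h_i)=\frac kE,\qquad \hat c_i=k(P-r_i)+am_i.
\end{equation}
Hence the observations determine $\gamma$ and $\zeta$, as well as consumption and marginal efficacy at the observed ages.
\end{theorem}
\begin{proof}[Proofs] See Section~\ref{sec:pf3}. \end{proof}

The interval $J$ may be arbitrarily short, and no model is exceptional. The third population is needed for this conclusion:

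\begin{theorem}\label{thm:sharp}
For any $r_1>r_2$, there are two models satisfying Assumptions~\ref{ass:pref} and \ref{ass:tech}, and a nonempty open interval $J$, such that $m_i=\tilde m_i$ on $J$ for $i=1,2$, but $(\gamma,\zeta)\ne(\tilde\gamma,\tilde\zeta)$.
\end{theorem}
\begin{proof} See Appendix~\ref{sec:sharp}. \end{proof}

\section{Risky Assets and Recursive Preferences}

Suppose that households can also hold a risky asset with constant Sharpe ratio $\Lambda$. By \citet[Theorem 4.1]{GH}, optimal consumption and healthcare are those of the safe rate $r+\Lambda^2/(2\gamma)$. If $\Lambda$ is common to all populations, all the constants $\bar c_i$ shift by the same amount. Formulas \eqref{eq:twoformula} and \eqref{eq:threeformula} use only $\bar c_j-\bar c_i=k(r_i-r_j)$, so they remain valid without knowledge of $\Lambda$, provided that each $\bar c_i$ is positive.

For Epstein--Zin preferences with EIS $\psi>1$ and risk aversion $1\ne\gamma>1/\psi$, \citet[equations (3.17)--(3.19) and Theorem 4.1]{AH} obtain the same equation \eqref{eq:hjb} and the same feedback policies, with
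\[
k=\psi-1,\qquad a=k\,\frac{1-\zeta^{1-\gamma}}{1-\gamma},\qquad \bar c=\psi\delta-k\left(r+\frac{\Lambda^2}{2\gamma}\right).
\]
Theorem~\ref{thm:one} and the formulas for $(k,a)$ depend only on \eqref{eq:hjb} and on the positivity of these constants. They therefore apply when $\zeta<1$ and $\bar c>0$. Thus, the parameter recovered from mortality is the EIS. Risk aversion enters the formulas only in combination with $\zeta$.

\section{Implications for Calibration}

\subsection{Fitting One Cohort}

Corollary~\ref{cor:window} shows that a close fit to one cohort does not by itself support the preference parameters used. Once efficacy is unrestricted, any increasing curve with $(\log\mu)''<0$ is fitted exactly, under any admissible preferences. This remains true if $\beta$ is fixed from an earlier cohort, as long as it exceeds the observed rates of aging.

One example is the increasing logistic hazard produced by gamma-distributed frailty \citep{VMS}. On any bounded range of ages, selection among heterogeneous individuals and optimal healthcare by identical ones can generate the same table.

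\subsection{Testable Restrictions}

The model does exclude some common patterns. A Gompertz--Makeham curve with a positive constant is strictly log-convex, and therefore cannot arise on any age interval. The same holds for any phase in which the rate of aging rises, such as the one that \citet{HC} report for older women. Such a phase requires features outside the model, for example background mortality.

Several populations give further tests. The expressions for $a$ and $k$ in \eqref{eq:threeformula} must be constant in $s$. Any fourth population must satisfy \eqref{eq:linear} with the coefficients found from the first three.

\section{Conclusion}

In the model of consumption and healthcare with aging, one life table restricts the technology but leaves preferences free. Known differences in interest rates separate the two, because they change the demand for healthcare without changing its efficacy. Two tails, or three short tables with overlapping rates of aging, determine the EIS and the loss of wealth at death. Time preference and natural aging require more: they are recovered when one table extends to vanishing mortality, where healthcare spending also vanishes.

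\appendix

\section{Proofs of Main Results}

\subsection{Preliminaries}

Let $\mathcal H$ be the set of twice differentiable $H:(0,\infty)\to\R$ such that
\[
H''<0,\quad H(0+)=0,\quad H'(0+)<\infty,\quad H'(1)>0,\quad \lim_{p\to\infty}\big(H(p)-pH'(p)\big)=\infty.
\]

\begin{lemma}\label{lem:H}
For each $k>0$, $\mathcal H$ is the set of Hamiltonians of the technologies that satisfy Assumption~\ref{ass:tech}. Moreover, with $h=I(k/p)$,
\begin{equation}\label{eq:leg}
H'(p)=\beta-g(h),\qquad H(p)-pH'(p)=kh.
\end{equation}
\end{lemma}
\begin{proof}
The minimum that defines $H(p)$ is attained at $h=I(k/p)$. This gives \eqref{eq:leg} and $H''(p)=k^2/(p^3g''(h))<0$, whence $H\in\mathcal H$.

Conversely, let $H\in\mathcal H$. Then $h(p):=(H-pH')/k$ maps $(0,\infty)$ onto itself, with derivative $-pH''/k>0$. Set $\beta:=H'(0+)$, $g(0):=0$, and $g(h(p)):=\beta-H'(p)$. It follows that $g'(h(p))=k/p$, so Assumption~\ref{ass:tech} holds and the Hamiltonian is $H$.
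\end{proof}

\begin{lemma}\label{lem:fwd}
In any model, $u(0+)=\bar c$, and $\eta$ is a $C^1$ bijection from $(0,\infty)$ to $(0,1)$ with $\eta'>0$. The rate of aging $b=H'(\eta)$ has negative derivative, and decreases from $\beta$ to $\alpha:=H'(1)$. Along the life table, $(u,\eta)$ solves \eqref{eq:sys}.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:GH}, $u$ is strictly concave and lies between two lines of slope $a$. Hence $u'>a=u'(\infty)$ and $\eta(\infty)=1$. Concavity also gives $0<\eta\le1-u(0+)/u<1$. Thus $\eta(0+)=0$, and $u(0+)=\bar c$ by \eqref{eq:hjb}.

As $H'>0$ on $(0,1]$, equation \eqref{eq:hjb} shows that $\eta$ is $C^1$, with $H'(\eta)\eta'=u'-a>0$. The identity $b=H'(\eta)$ follows from \eqref{eq:leg}. Finally, $\dot u=bmu'=b\eta u$ and $\dot\eta=bm\eta'=\eta u-am$.
\end{proof}

The next results concern \eqref{eq:sys} without reference to a technology. Call $\mu:\R\to(0,\infty)$ \emph{decelerating} if it satisfies (i) and (ii) in Theorem~\ref{thm:one}, and $\alpha:=b(\infty)>0$. Write $\beta:=b(-\infty)$ and $z:=a\mu$, so that $\dot z=bz$. Call a solution of \eqref{eq:sys} on $\R$ or on $[t_0,\infty)$ \emph{regular} if $u>0$ and $0<\eta<1$. For any solution, set
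\[
F:=\eta u-z=\dot\eta,\qquad S:=(1-\eta)u,\qquad G:=b\eta(1-\eta)-F.
\]
Then $u-z=S+F$, and differentiation gives
\begin{align}
\frac{d}{dt}(u-z)&=b\dot\eta, & \dot F&=(u+b)F-b\eta S,\label{eq:F}\\
\dot S&=uG, & \dot G&=uG+\dot b\,\eta(1-\eta)-2b\eta F.\label{eq:G}
\end{align}

\begin{lemma}\label{lem:reg}
Let $\mu$ be decelerating. Every regular solution satisfies $F>0$ and $G>0$. As $t\to\infty$, we have $\eta\to1$ and $F\to0$, while $u-z$ and $S$ converge to the same limit $B\in(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:F}, $\dot F<(u+b)F$. If $F\le0$ at some age, then $F$ is negative and decreasing afterwards, which forces $\eta\to-\infty$. Thus $F>0$, and \eqref{eq:G} gives $\dot G<uG$. If $G\le0$ at some age, the same argument forces $S\to-\infty$, as $u$ is increasing. Thus $G>0$.

By \eqref{eq:F}, the positive function $u-z$ increases, by at most $\beta$ in total. It therefore has a limit $B\in(0,\infty)$. Then $1>\eta>z/u\to1$ and $0<F<b(1-\eta)\to0$, whence $S\to B$.
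\end{proof}

In a model, \eqref{eq:hjb} shows that $B=\bar c+H(1)$. Since $1-\eta\sim B/z$ and $b=H'(\eta)$, it also follows that
\begin{equation}\label{eq:ell}
\ell:=\lim_{t\to\infty}z(b-\alpha)=|H''(1)|B\in(0,\infty).
\end{equation}

\subsection{One Life Table}\label{sec:pf1}

The existence proof is a shooting argument in the manner of \citet{Waz}.

\begin{lemma}[Existence]\label{lem:exist}
If $\mu$ is decelerating and $a,\bar c>0$, then \eqref{eq:sys} has a regular solution on $\R$ with $u(-\infty)=\bar c$.
\end{lemma}
\begin{proof}
Take $n$ so large that $z(-n)<\bar c$. Start from $u(-n)=\bar c$ and $\eta(-n)=p\in[z(-n)/\bar c,1]$. While the solution remains in the region $\{F\ge0,\ \eta\le1\}$, it satisfies $\eta>0$ and $0<\dot u\le\beta u$, so it cannot explode.

The corner $\{F=0,\ \eta=1\}$ is never reached, because $(u,\eta)=(z,1)$ is itself a solution. On the side $\{F=0,\ \eta<1\}$ we have $\dot F<0$, and on the side $\{F>0,\ \eta=1\}$ we have $\dot\eta>0$. Both exits are transversal, so the values of $p$ that lead to each side form two disjoint, relatively open sets. Each set contains one endpoint of the interval. By connectedness, some $p$ leads to neither side, and gives a regular solution on $[-n,\infty)$. By \eqref{eq:F}, this solution satisfies
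\[
\bar c\le u\le\bar c+z+\beta\eta,\qquad z/u\le\eta\le1.
\]

By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, as $n\to\infty$, to a solution on $\R$ with the same bounds. Its component $\eta$ is positive and nondecreasing, and $\int_{-\infty}^0b\eta\,dt\le\log(u(0)/\bar c)$. Hence $\eta(-\infty)=0$ and $u(-\infty)=\bar c$. If $\eta=1$ at some age, then $F=\dot\eta=0$ there. This would imply $(u,\eta)\equiv(z,1)$, which is impossible.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $(u,\eta)$ and $(\tilde u,\tilde\eta)$ be solutions as in Lemma~\ref{lem:exist} for two decelerating functions, with the same $a$ and $\bar c$. If $\lambda\ge1$ and $\tilde b(m)\le\lambda b(m)$ for all $m>0$, then $\tilde u(m)\le\lambda u(m)$ for all $m>0$. In particular, the solution in Lemma~\ref{lem:exist} is unique.
\end{lemma}
\begin{proof}
The function $\log(\tilde u/u)$ tends to zero as $m\to0$ and as $m\to\infty$. Its derivative is $(\tilde\eta-\eta)/m$. If the claim fails, it attains its maximum at a point where $\tilde u>\lambda u$ and $\tilde\eta=\eta$. At this point $\tilde F>\lambda F>0$, so
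\[
m\tilde\eta'=\tilde F/\tilde b>F/b=m\eta'.
\]
The function then increases to the right of its maximum, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mak}
Under (i) and (ii) in Theorem~\ref{thm:one}, and for $\alpha,L>0$, condition (iii) holds with some $K>0$ if and only if $b\downarrow\alpha$ and $\mu(b-\alpha)\to\alpha L$.
\end{lemma}
\begin{proof}
Let $\nu(t):=\log\mu(t)-\alpha t$, a concave function with $\dot\nu=b-\alpha$. Condition (iii) is equivalent to
\begin{equation}\label{eq:nu}
\log K-\nu(t)\sim(L/K)e^{-\alpha t}.
\end{equation}
If $b\downarrow\alpha$ and $\mu\dot\nu\to\alpha L$, then $\dot\nu=O(e^{-\alpha t})$, so $\nu$ has a finite limit $\log K$. It follows that $\dot\nu\sim\alpha(L/K)e^{-\alpha t}$, and integration gives \eqref{eq:nu}.

Conversely, concavity gives $\nu(t+\eps)-\nu(t)\le\eps\dot\nu(t)\le\nu(t)-\nu(t-\eps)$. Multiply by $e^{\alpha t}/\eps$, use \eqref{eq:nu}, and let $t\to\infty$ and then $\eps\downarrow0$. This yields $\dot\nu\sim\alpha(L/K)e^{-\alpha t}$, as required.
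\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Necessity and uniqueness.} Conditions (i) and (ii) follow from Lemma~\ref{lem:fwd}, and (iii) from \eqref{eq:ell} and Lemma~\ref{lem:mak}. Any technology that generates $\mu$ yields a regular solution with $u(-\infty)=\bar c$, which is unique by Lemma~\ref{lem:comp}. Equations \eqref{eq:hjb} and \eqref{eq:leg} then give \eqref{eq:recover}, and $\hat h=I(k/\eta)$ covers $(0,\bar h)$.

\emph{Sufficiency.} By Lemma~\ref{lem:mak}, $\mu$ is decelerating and $z(b-\alpha)\to\ell:=a\alpha L$. Take $(u,\eta)$ from Lemma~\ref{lem:exist}, and define $h$ by $kh:=u-\bar c-z-b\eta$. By \eqref{eq:F}, $k\dot h=-\dot b\eta>0$. Thus $h$ increases from $0$ to a finite limit $\bar h$. Define
\[
g(h(t)):=\beta-b(t),\qquad g(0):=0,\qquad g(\bar h):=\beta-\alpha.
\]
Then $g$ is continuous on $[0,\bar h]$ and twice differentiable inside, with
\[
g'(h)=\frac k\eta,\qquad g''(h)=\frac{k^2F}{\eta^3\dot b}<0.
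\]
In particular, $g'(0+)=\infty$ and $g'(\bar h-)=k$. As $t\to\infty$, we have $g'(h)-k\sim kB/z$ and $\bar h-h\sim(b-\alpha)/k\sim\ell/(kz)$. The left derivative of $g'$ at $\bar h$ is therefore $-\kappa$, where $\kappa:=k^2B/\ell>0$. Extend $g$ continuously by $g'(h):=ke^{-\kappa(h-\bar h)/k}$ for $h\ge\bar h$. The resulting technology satisfies Assumption~\ref{ass:tech}, with $I(k)=\bar h$.

Since $g'(h)=k/\eta$, its Hamiltonian satisfies $H(\eta)=kh+b\eta=u-\bar c-z$. As a function of $m$, $u$ has derivative $u'=\eta u/m>0$, and hence solves \eqref{eq:hjb}. It is concave, because
\[
\frac{d}{dt}\log\frac{\eta u}{\mu}=\frac F\eta-b(1-\eta)=-\frac G\eta<0.
\]
By Theorem~\ref{thm:GH}, optimal healthcare is $I(k/\eta)=h$. The rate of aging is thus $b$, and the life table is $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
As a function of mortality, $b$ is positive and $C^1$ on $[\mu(t_0),\mu(t_1)]$, with $b'<0$. Extend it to $(0,\infty)$ with these properties, so that $b(0+)=\beta$ and $b(m)=\alpha+1/m$ for large $m$, where $0<\alpha<b(\mu(t_1))$. Solve $\dot\mu=b(\mu)\mu$ on $\R$, and apply Lemma~\ref{lem:mak} and Theorem~\ref{thm:one}.
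\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The first claim is Lemma~\ref{lem:comp}, applied in both directions. If $\tilde b\le b$, the same lemma gives $\tilde u\le u$, and hence $\tilde H(1)\le H(1)$.

Suppose that $\tilde H-H$ has a positive maximum on $(0,1]$. It is attained at an interior point $p=\eta(m)=\tilde\eta(\tilde m)$, where $H'(p)=\tilde H'(p)$. Thus $b(m)=\tilde b(\tilde m)\le b(\tilde m)$, which implies $\tilde m\le m$. Since $u(m)-am$ is increasing,
\[
\bar c+\tilde H(p)=\tilde u(\tilde m)-a\tilde m\le u(\tilde m)-a\tilde m\le u(m)-am=\bar c+H(p),
\]
a contradiction. As both Hamiltonians vanish at zero, $\tilde H\le H$ on $(0,1]$. For $p\in(0,1]$ and $h=\tilde I(k/p)$,
\[
kh+p(\tilde\beta-\tilde g(h))=\tilde H(p)\le H(p)\le kh+p(\beta-g(h)).
\]
The case $h=0$ follows by continuity.
\end{proof}

\subsection{Two Life Tables}\label{sec:pf2}

\begin{lemma}[Old-Age Expansion]\label{lem:exp}
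In any model, as $t\to\infty$,
\begin{equation}\label{eq:exp}
B\frac{\eta}{1-\eta}=z+2\alpha+\frac Dz+o\left(\frac1z\right),\qquad D:=\frac32\ell-2\alpha B-2\alpha^2.
\end{equation}
\end{lemma}
\begin{proof}
The proof uses the following fact twice. Suppose that $\dot Z=\lambda Z-T$, where $\lambda(t)\to\infty$, $T/\lambda$ converges, and $Z$ grows at most exponentially. Then $Z(t)=\int_t^\infty e^{-\int_t^s\lambda}\,T(s)\,ds$ is an average of future values of $T/\lambda$, so it has the same limit.

By \eqref{eq:F}, $Z_1:=zF$ satisfies $\dot Z_1=(u+2b)Z_1-zb\eta S$. Hence $Z_1\to\alpha B$. Integrating $d(u-z)/dz=F/z$, and using $S=u-z-F$, we obtain
\[
S=B-\frac{2\alpha B}{z}+o(1/z).
\]
Together with $\eta=1-B/z+o(1/z)$ and \eqref{eq:ell}, this gives
\[
zb\eta S=\alpha Bz+B(\ell-\alpha B-2\alpha^2)+o(1).
\]
Next, $Z_2:=z(Z_1-\alpha B)$ satisfies
\[
\dot Z_2=(u+3b)Z_2-z\big[zb\eta S-(u+2b)\alpha B\big].
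\]
As $u+2b=z+B+2\alpha+o(1)$, it follows that $Z_2\to Z_\infty:=B(\ell-2\alpha B-4\alpha^2)$. A second integration yields
\[
F=\frac{\alpha B}{z}+\frac{Z_\infty}{z^2}+o(z^{-2}),\qquad S=B-\frac{2\alpha B}{z}-\frac{3Z_\infty}{2z^2}+o(z^{-2}).
\]
Substituting into $\eta/(1-\eta)=(z+F)/S$ gives \eqref{eq:exp}, since $\alpha B+4\alpha^2+3Z_\infty/(2B)=D$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\mu$ be decelerating. Two regular solutions of \eqref{eq:sys} on $[t_0,\infty)$ with the same $a$ and $B$ coincide.
\end{lemma}
\begin{proof}
The differences $\Theta:=\tilde u-u$ and $\omega:=\tilde\eta-\eta$ vanish at infinity. They satisfy $\dot\Theta=b\dot\omega$ and $\dot\omega=\tilde u\omega+\eta\Theta$. Therefore
\[
\Theta(t)=b(t)\omega(t)+\int_t^\infty\omega\,db,\qquad \omega(t)=-\int_t^\infty e^{-\int_t^s\tilde u}\,\eta(s)\Theta(s)\,ds.
\]
Taking suprema over $[t,\infty)$ gives $\sup|\Theta|\le2\beta\sup|\omega|\le(2\beta/\tilde u(t))\sup|\Theta|$. Both differences thus vanish for large $t$, and hence everywhere, by uniqueness for \eqref{eq:sys}.
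\end{proof}

To compare populations, take $p=\eta\in(0,1)$ as the independent variable. The rate of aging is then $b=H'(p)$ for all of them, and $z=z(p;\bar c,H)$ solves
\begin{equation}\label{eq:z}
z'=\frac{H'(p)z}{F},\qquad F=p(\bar c+H(p))-(1-p)z>0.
\end{equation}
This function depends only on $\bar c$ and $H$, because $a$ disappears from \eqref{eq:hjb} in the variable $z=am$. By \eqref{eq:exp},
\begin{equation}\label{eq:zasym}
z(p;\bar c,H)=(\bar c+H(1))\frac{p}{1-p}-2H'(1)+o(1)\qquad\text{as }p\uparrow1.
\end{equation}

\begin{lemma}\label{lem:local}
If $\bar c+H=\tilde c+\tilde H$ on $[p_0,1]$, with $p_0\in(0,1)$, then $z(\cdot;\bar c,H)=z(\cdot;\tilde c,\tilde H)$ on $[p_0,1)$.
\end{lemma}
\begin{proof}
Both functions solve the same equation \eqref{eq:z}, whose right-hand side increases in $z$. The absolute value of their difference is therefore nondecreasing. By \eqref{eq:zasym}, it tends to zero.
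\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) We have $B_2-B_1=k(r_1-r_2)$, so $R:=B_2/B_1>1$. By \eqref{eq:ell} and Lemma~\ref{lem:mak}, $\ell_2=R\ell_1$ and $\ell_1=a\alpha L_1$. Equal rates of aging correspond to equal values of $\eta$. Thus \eqref{eq:exp} gives
\[
z_2=Rz_1+2\alpha(R-1)+\frac{RD_1-D_2/R}{z_1}+o(1/z_1).
\]
This is \eqref{eq:match}, with
\[
A_0=\frac{2\alpha}{a},\qquad a^2A_1=\frac32a\alpha L_1-2\alpha B_1-2\alpha^2\frac{R+1}{R}.
\]
Solving for $B_1$, and using $(R-1)B_1=k(r_1-r_2)$, yields \eqref{eq:twoformula}.

(ii) The tails determine $\alpha,L_1,R,A_0,A_1$, and hence $a,k,B_1,B_2$. By Lemma~\ref{lem:tail}, they determine $(u_i,\eta_i)$ at each observed age. Finally, $\hat c_i=u_i$ and $g'(\hat h_i)=k/\eta_i$.

(iii) If table $i$ is complete, part (ii) determines $u_i$ on $\R$. It thus determines $\bar c_i=u_i(-\infty)$ and $\delta=\gamma(\bar c_i+kr_i)$. Theorem~\ref{thm:one} then gives the technology.

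(iv) Take $p_0>0$ below all observed values of $\eta_i$. Let $\chi$ be smooth, concave, and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[p_0,\infty)$. Set
\[
\theta:=(\tilde\beta-\beta)/\chi'(0),\qquad \tilde H:=H+\theta\chi\in\mathcal H,\qquad \tilde\delta:=\delta-\gamma\theta.
\]
If $\chi'(0)$ is large enough, Assumption~\ref{ass:pref} still holds. The new model has natural rate $\tilde H'(0+)=\tilde\beta$, and $\tilde c_i+\tilde H=\bar c_i+H$ on $[p_0,1]$. By Lemma~\ref{lem:local}, the tails are unchanged.
\end{proof}

\subsection{Three Life Tables}\label{sec:pf3}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
By \eqref{eq:const}, it suffices to show that $z(p;\bar c,H)$ is strictly increasing and strictly convex in $\bar c>0$. Primes denote derivatives in $p$, and $b=H'(p)$. Recall that a $C^1$ function with negative derivative at each of its zeros is negative to the right of any point where it is nonpositive.

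Let $\bar c_i<\bar c_j$ and $R:=B_j/B_i>1$. Set $w:=z/F$, so that $z'=bw$.

\emph{Step 1: $z_j>z_i$.} Where $z_j=z_i$, equation \eqref{eq:z} gives $F_j>F_i$, and hence $z_j'<z_i'$. As $z_j/z_i\to R>1$, the difference $z_j-z_i$ is never nonpositive.

\emph{Step 2: $F_j>F_i$.} By \eqref{eq:F}, $F'=\dot F/F=b-uG/F$. Where $F_j=F_i$, we have $G_j=G_i>0$. Also, $u_j>u_i$ there, because $u=(F+z)/p$. Hence $F_j'<F_i'$ at such points.

Thus, if $F_j\le F_i$ somewhere, then $F_j<F_i$ near $1$. Since $(\log z)'=b/F$, the ratio $z_j/z_i$ then increases to $R$, so $z_j<Rz_i$ near $1$. But \eqref{eq:zasym} gives $z_j-Rz_i\to2\alpha(R-1)>0$, a contradiction.

\emph{Step 3: $w_j>w_i$.} The function $\xi:=1+1/w=pu/z$ tends to $1$ as $p\uparrow1$, and
\[
(\log\xi)'=\frac1p-\frac{b(1-p)}{F}.
\]
By Step 2, $\xi_j/\xi_i$ increases strictly to $1$. Hence $\xi_j<\xi_i$, which is the claim.

\emph{Step 4: Convexity.} Let $\bar c_1<\bar c_3$ and $\bar c_2=\theta\bar c_1+(1-\theta)\bar c_3$, with $\theta\in(0,1)$. Write $\langle z\rangle:=\theta z_1+(1-\theta)z_3$, and likewise for $F$ and $w$. Set $\Delta:=\langle z\rangle-z_2$. Then $\Delta\to0$ by \eqref{eq:zasym}, and $F_2=\langle F\rangle+(1-p)\Delta$ by \eqref{eq:z}. Wherever $\Delta\le0$, Steps 2 and 3 give
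\[
w_2\ge\frac{\langle z\rangle}{\langle F\rangle}=\langle w\rangle+\theta(1-\theta)\frac{(F_3-F_1)(w_3-w_1)}{\langle F\rangle}>\langle w\rangle,
\]
and therefore $\Delta'=b(\langle w\rangle-w_2)<0$. If $\Delta$ were nonpositive at one point, it would be negative and decreasing afterwards, contradicting $\Delta\to0$. Thus $\Delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $E:=(H')^{-1}$, so that $E'<0$ and $\eta_i=E(s)$ when population $i$ ages at rate $s$. Then $F_i=\dot\eta_i=|E'|d_i$. Comparing with \eqref{eq:z} shows that \eqref{eq:linear} holds with
\[
P=\frac{\delta/\gamma+H(E)}{k},\qquad Q=\frac{kE}{|E'|}>0,\qquad Y=\frac{a(1-E)}{kE}>0.
\]
System \eqref{eq:linear} is linear in $(QP,Q,QY)$. It is nonsingular because, by Proposition~\ref{prop:convex}, the three points $(r_i,m_i(s))$ are not collinear. Hence its solution is unique.

Since $H'(E(s))=s$, differentiation gives $P'=-sE/Q$ and $Y'=a/(EQ)$. These identities, the expression for $Y$, and \eqref{eq:hjb} yield \eqref{eq:threeformula}.
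\end{proof}

\section{Two Life Tables on a Bounded Interval}\label{sec:sharp}

The proof of Theorem~\ref{thm:sharp} first constructs two local solutions with the same mortality, and then extends each of them to a full model. The next lemma provides the extension.

\begin{lemma}[Extension]\label{lem:glue}
Fix a smooth $H\in\mathcal H$, constants $0<\bar c_1<\bar c_2$, and $p_0\in(0,1)$. There is $\eps>0$ with the following property. Let $q$, $\tilde c_i$, and $\tilde z_i$ be within $\eps$ of $p_0$, $\bar c_i$, and $z(p_0;\bar c_i,H)$, for $i=1,2$. Let $\hat H$ be smooth near $q$, with
\[
\hat H(q)=H(q),\qquad \hat H'(q)=H'(p_0),\qquad \hat H''(q)<0.
\]
Then some $\tilde H\in\mathcal H$ equals $\hat H$ near $q$ and satisfies $z(q;\tilde c_i,\tilde H)=\tilde z_i$ for $i=1,2$.
\end{lemma}
\begin{proof}
\emph{Step 1: The two values of $z$ can be moved independently.} Perturb $H$ in a direction $\varphi\in C_c^\infty((p_0,1))$. By Lemma~\ref{lem:local}, $z$ is unchanged to the right of the support. Elsewhere it is obtained by solving \eqref{eq:z} backward, so it depends smoothly on the size of the perturbation. Denote its first variation by $\sigma$.

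With $u=\bar c+H+z$, equation \eqref{eq:z} gives $(\log u-p\log z)'=-\log z$. The first variation of $\log u-p\log z$ is $W:=(\varphi-F\sigma/z)/u$. Hence $W'=-\sigma/z=(uW-\varphi)/F$, and $W=0$ near $1$. Consequently,
\[
\sigma_i(p_0)=-\frac{z_iu_i}{F_i}(p_0)\int_{p_0}^1\varphi\,\mathcal K_i\,dp,\qquad \mathcal K_i(p):=\frac1{F_i(p)}\exp\left(-\int_{p_0}^p\frac{u_i}{F_i}\right).
\]
By the proof of Proposition~\ref{prop:convex}, $F_1<F_2$ and
\[
\frac{u_2}{F_2}-\frac{u_1}{F_1}=\frac{w_2-w_1}{p}\ge\frac{(z_2-z_1)'}{\beta}.
\]
As $z_2-z_1\to\infty$, it follows that $\mathcal K_2/\mathcal K_1\to0$. The two positive kernels are therefore linearly independent. Choose $\varphi_1,\varphi_2$ such that the matrix $(\int\varphi_j\mathcal K_i)$ is invertible. Then
\[
\Phi(\lambda):=\big(z(p_0;\bar c_i,H+\lambda_1\varphi_1+\lambda_2\varphi_2)\big)_{i=1,2}
\]
is a diffeomorphism on a small closed disc $\mathbb D$ around $0$, on which the perturbed Hamiltonians remain in $\mathcal H$.

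\emph{Step 2: Insertion of $\hat H$.} Fix $p_1<1$ to the right of both supports. Fix also a neighborhood of $p_0$ that avoids them and has compact closure in $(0,p_1)$. All changes in this step take place in that neighborhood.

Let $\varphi_0$ be a fixed smooth function with small support, $\varphi_0(0)=0$, and $\varphi_0'(0)=1$. For small $\eps$, the function $H_0:=H+(H'(p_0)-H'(q))\varphi_0(\cdot-q)$ is $C^2$-close to $H$, and $\hat H-H_0=O((p-q)^2)$. Set $H_1:=H_0+\chi(\hat H-H_0)$, where $\chi$ is a cutoff with values in $[0,1]$, equal to $1$ near $q$.

Taking $\chi$ to be a slowly varying function of $\log|p-q|$, both its support and the supremum of $|(p-q)\chi'|+|(p-q)^2\chi''|$ can be made arbitrarily small. Then $H_1$ is arbitrarily $C^1$-close to $H_0$. Also, $H_1''$ is arbitrarily close to $\chi\hat H''+(1-\chi)H_0''$, and hence negative.

\emph{Step 3: Correction.} On $\mathbb D$, consider the continuous map
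\[
\tilde\Phi(\lambda):=\big(z(q;\tilde c_i,H_1+\lambda_1\varphi_1+\lambda_2\varphi_2)\big)_{i=1,2}.
\]
By Lemma~\ref{lem:local}, its components are obtained by solving \eqref{eq:z} backward from $z(p_1;\tilde c_i,H)$. This terminal value is convex, hence continuous, in $\tilde c_i$. Equation \eqref{eq:z} involves only the Hamiltonian and its first derivative. Thus $\tilde\Phi$ is uniformly as close to $\Phi$ as desired, for small $\eps$ and a suitable cutoff. By the stability of Brouwer's degree, its image contains a fixed neighborhood of $\Phi(0)$, and hence $(\tilde z_1,\tilde z_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: Local equations.} Primes now denote derivatives in $y=\log m_1$. Given a smooth positive function $b(y)$, consider the system
\begin{equation}\label{eq:T}
m_2'=\rho m_2,\quad p'=F_1/b,\quad u_1'=pu_1,\quad u_2'=\rho pu_2,\quad a'=0,
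\end{equation}
where $a>0$, $p\in(0,1)$, $F_i:=pu_i-am_i>0$, and $\rho:=F_1/F_2$. Along a solution, $(u_i-am_i)'=bp'$. Thus, if $\hat H$ is defined by $d\hat H/dp=b$, the quantities $\tilde c_i:=u_i-am_i-\hat H(p)$ are constant. Moreover, $z_i=am_i$, as a function of $p$, solves \eqref{eq:z} with data $(\tilde c_i,\hat H)$.

Replace $(a,p,u_1,u_2)$ by the equivalent coordinates $\rho$ and
\[
v:=\left(\frac ap,\ p,\ \frac{a(1-p)}{F_1}\right).
\]
From \eqref{eq:T},
\[
(\log F_1)'=\frac{u_1}{b}+p-v_3m_1,\qquad (\log F_2)'=\rho\left(\frac{u_2}{b}+p-\rho v_3m_2\right).
\]
The system therefore becomes
\begin{equation}\label{eq:T2}
m_2'=\rho m_2,\qquad \rho'=-\rho\,n\cdot v,\qquad v'=f(v),
\end{equation}
where
\begin{align*}
n&:=\left(\frac{\rho m_2-m_1}{b},\ \rho-1,\ m_1-\rho^2m_2\right),\\
f(v)&:=\left(-\frac{v_1^2(1-v_2)}{bv_3},\ \frac{v_1v_2(1-v_2)}{bv_3},\ m_1v_3^2-v_2v_3-\frac{v_1(1+m_1v_3)}{b}\right).
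\end{align*}

\emph{Step 2: Two solutions with the same mortality.} Take any model with smooth $g$ and $\bar c_1>0$. In this model $\rho<1$, by Step 2 in the proof of Proposition~\ref{prop:convex}. As $p\uparrow1$, the proof of Lemma~\ref{lem:exp} gives $F_i\sim\alpha(1-p)$. Hence $\rho\to1$, while $m_2/m_1\to R>1$. Fix $p_0$ so close to $1$ that $\rho^2m_2>m_1$. At this point, $n_1>0$, $n_2<0$, and $n_3<0$.

Use the model's values of $(m_1,m_2,\rho,v)$ at $p_0$ as initial data. Choose a second initial vector $\tilde v$, close to $v$, with $\tilde v_1\ne v_1$ and
\begin{equation}\label{eq:plane}
n\cdot(\tilde v-v)=0,
\end{equation}
where $n$ is evaluated with $b=H'(p_0)$. Near these data, \eqref{eq:plane} defines $b$ as a smooth function of $(m_1,m_2,\rho,v,\tilde v)$. With this $b$, solve \eqref{eq:T2} locally, together with $\tilde v'=f(\tilde v)$. By \eqref{eq:plane}, both $(m_2,\rho,v)$ and $(m_2,\rho,\tilde v)$ solve \eqref{eq:T2}, with the same function $b(y)$.

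\emph{Step 3: The rate of aging can be made decreasing.} Differentiating \eqref{eq:plane} at the initial point gives
\[
\frac{n_1}{b}(\tilde v_1-v_1)\,b'=\mathcal R(\tilde v):=\hat n\cdot(\tilde v-v)+n\cdot(f(\tilde v)-f(v)).
\]
Here $\hat n$ is the derivative of $n$ along \eqref{eq:T2} with $b$ held fixed, and it does not depend on $\tilde v$.

The line $\tilde v=v+\tau(0,-n_3,n_2)$ lies in the plane \eqref{eq:plane}. On this line, $\mathcal R$ is a rational function of $\tau$, and
\[
\mathcal R=n_2n_3(m_1n_2+n_3)\tau^2+O(\tau)\qquad\text{as }\tau\to\infty.
\]
Since $m_1n_2+n_3=-\rho(\rho m_2-m_1)\ne0$, this function is not identically zero. Choose a small $\tau\ne0$ at which $\mathcal R\ne0$. At this point, $\tilde v_1\tilde v_2\ne v_1v_2$.

Now move $\tilde v$ slightly off the line, within the plane, so that $\tilde v_1-v_1$ and $\mathcal R(\tilde v)$ have opposite signs. Then $b'<0$ at the initial point, while $\tilde a=\tilde v_1\tilde v_2$ still differs from $a=v_1v_2$. The vector $\tilde v$ can be taken arbitrarily close to $v$.

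\emph{Step 4: Extension to models.} For each of the two solutions, let $q$ be its initial value of $p$, and normalize the function in Step 1 by $\hat H(q)=H(q)$. Its slope at $q$ is that of $H$ at $p_0$, and its second derivative at $q$ is $b'/p'<0$. The values $q$, $\tilde c_i$, and $z_i(q)$ are arbitrarily close to those of the original model. Lemma~\ref{lem:glue} and uniqueness for \eqref{eq:z} give a Hamiltonian in $\mathcal H$ that reproduces the local solution near $q$.

For each solution, define $k:=(\tilde c_2-\tilde c_1)/(r_1-r_2)$. Recover $\gamma,\zeta,\delta$ from $k$, from $\tilde c_1$, and from the solution's value of $a$, through \eqref{eq:const}. These parameters are close to the original ones, so they satisfy Assumption~\ref{ass:pref}. Lemma~\ref{lem:H} supplies the technology.

For $y$ near its initial value, population $i$ ages at rate $b(y)$ at mortality $m_i(y)$ in both models. Since $b'<0$, these rates cover an open interval $J$. Since $a\ne\tilde a$, the pairs $(\gamma,\zeta)$ differ.
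\end{proof}

\end{document}
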